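\documentclass[11pt,a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}

\title{The Optimal Local Order of OFF Newton-type Methods\\ with Lazy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Newton-type method with lazy gradients evaluates the Hessian at every point it visits and the gradient at only some of them. We determine how fast such a method can converge near the minimizer of a strongly convex function. Suppose that at most $m$ Hessians are evaluated per gradient, that the $p$th derivative of the objective is Lipschitz continuous, and that the relative gradient error and the Hessian error are at most $\|g\|^{\theta}$, where $g$ is the latest approximate gradient. Then the best order of convergence per gradient evaluation that is attainable in all dimensions is exactly $\min\{2m,p,1+\theta\}$. It is attained by an objective-function-free (OFF) method that applies Gauss--Radau quadrature along a curved path. For smooth problems with exact derivatives the method has $Q$-order $2m$, which Brent obtained in one variable and Jarratt's method gives for $m=2$. Conversely, we construct a random smooth function on which, almost surely, no method exceeds order $2m$ by more than a term that is exponentially small in the dimension. This holds even with unlimited memory, randomization, adaptive gradient refreshes and access to function values.
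\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the local behavior of objective-function-free (OFF) Newton-type methods for the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is strongly convex with minimizer $x^*$, when gradients are evaluated less often than Hessians. Let $x_0,x_1,\ldots$ be the points at which the gradient is evaluated. They converge with \emph{$Q$-order at least $\rho>1$} if $x_k\to x^*$ and $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{\rho}$ for some $C$. In that case $\ln(1/\|x_k-x^*\|)$ eventually grows at least like $\rho^k$. Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm it induces, and $\B(x,r)$ is a closed ball.

The question we study comes from Zhu~\cite{Zhu25}, who analyzes OFF Newton-type methods with inexact derivatives. If the Hessian is Lipschitz continuous, and the relative gradient error and the Hessian error are at most $\|g_k\|^\theta$ with $\theta\in(0,1]$, the local method of that paper has $Q$-order at least $1+\theta$ \cite[Theorem~2]{Zhu25}. The paper also proposes a \emph{lazy-gradient} rule: every iterate receives a new Hessian, while a gradient computed at $z$ is kept as long as the iterates remain near $z$. In the local regime the permitted distance is $\OO(\|\nabla f(z)\|^{1+\theta})$ \cite[Remark~3(b)]{Zhu25}. A Newton step from $z$ has length comparable to $\|\nabla f(z)\|$, so close to $x^*$ this rule recomputes the gradient at every step. We ask what can be gained by remaining lazy all the way to the solution:
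\begin{quote}
\emph{What is the highest order of convergence of a method that evaluates $m$ Hessians per gradient?}
\end{quote}

The opposite kind of laziness is well studied. Reusing one Hessian for $m$ gradients gives Shamanskii's method of order $m+1$~\cite{Sha67}, and the global complexity of methods with few Hessians is treated in~\cite{DCJ23,ABSZ25,Wu26,ZCLZ26}. Updating a gradient estimate by integrating Hessians along a segment is used for variance reduction in~\cite{ACDFSS20}.

The results closest to ours belong to the classical theory of root finding, applied to $\nabla f(x)=0$. For $n=1$, Jarratt~\cite{Jar66} obtained order four with $m=2$, and Brent~\cite{Bre75} obtained order $2m$ for every $m$. Meersman~\cite{Mee76} showed that Brent's order is maximal among scalar methods without memory. Jarratt's method carries over to systems~\cite{ACQ94}, and Gaussian quadrature along segments has been used to design predictor--corrector methods for systems~\cite{CTV12}. For $n>1$ and $m\ge3$, however, we know of no earlier method of order $2m$. Limits on the order of methods with memory were proved by Brent, Winograd and Wolfe~\cite{BWW73} for scalar equations, and by Wo\'zniakowski~\cite{Woz74} for stationary iterations for operator equations. In both works all derivatives are evaluated at the same points. Appendix~\ref{app:table} lists the relevant methods.

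We show that the answer is
\begin{equation}\label{eq:rho}
\rho=\min\{2m,\ p,\ 1+\theta\},
\end{equation}
where $\nabla^pf$ is Lipschitz continuous and $\theta>0$ measures the accuracy of the derivatives. In particular, the order $1+\theta$ in~\cite{Zhu25} is optimal for the smoothness and accuracy assumed there, however many Hessians are used per gradient. For smoother problems with more accurate derivatives, each further Hessian raises the order by exactly two.

The method starts from the idea behind Brent's: the gradient at a candidate solution equals the known gradient plus an integral of Hessians, which Gauss--Radau quadrature approximates to order $2m$. The difficulty is that the end point of the integral is learned only gradually. When $n>1$, each improvement of the end point moves the segment away from the nodes already used. We bend the path so that it continues to pass through those nodes, and we show that the bending does not reduce the order of the quadrature. For the converse, we construct perturbations of $f$ that the method cannot detect, and prove that the minimizer of a random function is unlikely to lie very close to a nondegenerate zero of such a perturbation. Table~\ref{tab:summary} collects the results.

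\begin{table}[h]
\centering\small
\caption{Main results. Orders are per gradient evaluation, with at most $m$ Hessians per gradient.}\label{tab:summary}
\begin{tabular}{lllll}
\toprule
Methods & Objective & Derivatives & Order & Result\\
\midrule
Algorithm~\ref{alg:lg} & $\nabla^pf$ Lipschitz & accuracy $\theta$ & $\ge\min\{2m,p,1+\theta\}$ & Th.~\ref{th:order}\\
all & $C^\infty$, $n\ge m$ & exact & $\le 2m(1+m2^{4-\lfloor n/m\rfloor})$ & Th.~\ref{th:barrier}\\
all & $\nabla^pf$ Lipschitz & exact & $\le p$ & Th.~\ref{th:rough}(a)\\
all & quadratic & accuracy $\theta$ & $\le 1+\theta$ & Th.~\ref{th:rough}(b)\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Organization.}
Section~\ref{sec:method} presents the method and proves that it has order~\eqref{eq:rho}. Section~\ref{sec:limits} proves that none of the three terms in~\eqref{eq:rho} can be improved. Section~\ref{sec:con} states what remains open.

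\section{OFF Newton-type method with lazy gradients}\label{sec:method}

The method works in cycles. Cycle $k$ uses one approximate gradient $g_k$, evaluated at $x_k$, and $m\ge1$ approximate Hessians, the first of which is also evaluated at $x_k$.

\subsection{Assumptions and algorithm}

\begin{assumption}\label{as:f}
The function $f$ is twice continuously differentiable and $\sigma$-strongly convex. For an integer $p\ge2$ and constants $L,\epsilon_0>0$, the derivatives $\nabla f,\nabla^2f,\ldots,\nabla^pf$ exist and are $L$-Lipschitz continuous on a neighborhood of $\B(x^*,\epsilon_0)$.
\end{assumption}

\begin{assumption}\label{as:err}
For some $\theta>0$, the vector $g_k$ and every approximate Hessian $Q$ requested at a point $z$ during cycle $k$ satisfy
\[
\|g_k-\nabla f(x_k)\|\le\min\{\tfrac12,\|g_k\|^\theta\}\|g_k\|,\qquad
\|Q-\nabla^2f(z)\|\le\|g_k\|^\theta,\qquad Q=Q^\top .
\]
\end{assumption}

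For $p=2$ and $\theta\le1$ these are, up to constants, the local assumptions of~\cite{Zhu25}. Exact derivatives satisfy Assumption~\ref{as:err} for every $\theta$.

Let $t_0=0$, and let $t_1<\cdots<t_{m-1}$ be the zeros of the orthogonal polynomial of degree $m-1$ for the weight $t$ on $[0,1]$. These zeros lie in $(0,1)$, and $t_0,\ldots,t_{m-1}$ are the Gauss--Radau nodes. For $0\le i\le m-1$, let $l_{i0},\ldots,l_{ii}$ be the Lagrange polynomials for the nodes $t_0,\ldots,t_i$, and put
\[
w_{ij}=\int_0^1l_{ij}(t)\,dt,\qquad b_{ij}=l_{ij}(1),\qquad \pi_{i+1}(t)=\prod_{j=0}^{i}(t-t_j).
\]
The weights $w_{ij}$ integrate polynomials of degree at most $i$ exactly. For $i=m-1$ they are exact up to degree $2m-2$. To see this, divide the integrand by $\pi_m$, which vanishes at the nodes and is orthogonal to all polynomials of degree at most $m-2$. Define
\[
\kappa_i=i+2\quad(0\le i\le m-2),\qquad \kappa_{m-1}=2m .
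\]
Then $i+2\le\kappa_i\le2i+2$, and every vector- or matrix-valued polynomial $\phi$ satisfies
\begin{align}
\phi(1)-\phi(0)-\sum_{j=0}^iw_{ij}\phi'(t_j)&=0\qquad\text{if }\deg\phi<\kappa_i,\label{eq:quad}\\
\phi(1)-\sum_{j=0}^ib_{ij}\phi(t_j)&=0\qquad\text{if }\deg\phi<i+1.\label{eq:extrap}
\end{align}

\begin{algorithm}[h]
\caption{OFF Newton-type method with lazy gradients and a curved path.}\label{alg:lg}
\begin{algorithmic}[1]
\Require $x_0\in\R^n$, $m\ge1$, $\theta>0$.
\For{$k=0,1,\ldots$}
\State Evaluate $g_k$ at $x_k$; if $g_k=0$, stop and return $x_k$;
\State Set $\gamma_0(t)\equiv x_k$;
\For{$i=0,\ldots,m-1$}
\State Evaluate an approximate Hessian $Q_i$ at $z_i=\gamma_i(t_i)$;
\State Set $v_i=g_k+\sum_{j=0}^iw_{ij}Q_j\gamma_i'(t_j)$ and $B_i=\sum_{j=0}^ib_{ij}Q_j$;
\State Find $d_i$ with $\|B_id_i+v_i\|\le\|g_k\|^\theta\|d_i\|$;\label{line:solve}
\State Set $\gamma_{i+1}(t)=\gamma_i(t)+d_i\,\pi_{i+1}(t)/\pi_{i+1}(1)$;\label{line:bend}
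\EndFor
\State Set $x_{k+1}=\gamma_m(1)=x_k+d_0+\cdots+d_{m-1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:lg}, the curve $\gamma_i$ joins $x_k$ to the current candidate $y_i:=\gamma_i(1)$. The vector $v_i$ and the matrix $B_i$ estimate $\nabla f(y_i)$ and $\nabla^2f(y_i)$, so $d_i$ is an approximate Newton step from $y_i$. Line~\ref{line:bend} moves the end of the curve to $y_{i+1}=y_i+d_i$ and leaves its values at $t_0,\ldots,t_i$ unchanged. Hence
\begin{equation}\label{eq:nodes}
\gamma_i(0)=x_k\qquad\text{and}\qquad\gamma_i(t_j)=z_j\quad(0\le j\le i\le m-1).
\end{equation}

\subsection{Local convergence for strongly convex problems}

Fix a cycle $k$ with $g_k\ne0$, and write $e=\|x_k-x^*\|$. Let $\rho$ be given by~\eqref{eq:rho}, and put $[r]=\min\{r,\rho\}$. In this subsection, the constants in $\OO(\cdot)$ and the meaning of ``$e$ is small'' depend only on $m,p,\theta,\sigma,L,\epsilon_0$. We always take $e\le1$.

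Call a vector- or matrix-valued polynomial in $t$ \emph{graded} if its degree is $\OO(1)$ and its coefficient of $t^r$ is $\OO(e^{[r]})$ for every $r\ge0$. Sums of $\OO(1)$ graded polynomials are graded. Since $[r]+[r']\ge[r+r']$, a multilinear map of norm $\OO(1)$ applied to $\OO(1)$ graded polynomials also gives a graded polynomial.

\begin{lemma}\label{lem:est}
Let Assumptions~\ref{as:f} and~\ref{as:err} hold, let $0\le i\le m-1$, and suppose that $\gamma_i-x_k$ is graded. If $e$ is small, then
\[
\|v_i-\nabla f(y_i)\|=\OO(e^{[\kappa_i]})\qquad\text{and}\qquad
\|B_i-\nabla^2f(y_i)\|=\OO(e^{\min\{i+1,\rho-1\}}).
\]
\end{lemma}

\begin{proof}
The polynomial $\gamma_i-x_k$ has no constant term. Thus $\gamma_i-x_k$ and $\gamma_i'$ are $\OO(e)$ on $[0,1]$, and the curve lies in $\B(x^*,\epsilon_0)$ for small $e$.

Let $T$ be the Taylor polynomial of $\nabla f$ at $x_k$ of degree $p-1$, and let $T'$ be its Jacobian. On the curve,
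\[
\nabla f-T=\OO(e^p)\qquad\text{and}\qquad\nabla^2f-T'=\OO(e^{p-1}).
\]
Assumption~\ref{as:err} gives $\|g_k\|\le2\|\nabla f(x_k)\|\le2Le$. Since $\rho\le\min\{p,1+\theta\}$, we obtain
\[
g_k=T(x_k)+\OO(e^\rho)\qquad\text{and}\qquad Q_j=T'(z_j)+\OO(e^{\rho-1})\quad(0\le j\le i).
\]
Put $\phi=T\circ\gamma_i$ and $\Phi=T'\circ\gamma_i$. By~\eqref{eq:nodes}, $\Phi(t_j)=T'(z_j)$ and $\phi'(t_j)=T'(z_j)\gamma_i'(t_j)$. Therefore
\begin{align*}
\nabla f(y_i)-v_i&=\phi(1)-\phi(0)-\sum_{j=0}^iw_{ij}\phi'(t_j)+\OO(e^\rho),\\
\nabla^2f(y_i)-B_i&=\Phi(1)-\sum_{j=0}^ib_{ij}\Phi(t_j)+\OO(e^{\rho-1}).
\end{align*}
Both $\phi$ and $\Phi$ are sums of multilinear maps of norm $\OO(1)$ applied to copies of $\gamma_i-x_k$, so both are graded. By~\eqref{eq:quad}, only the coefficients of $\phi$ of degree at least $\kappa_i$ contribute to the first line, and these are $\OO(e^{[\kappa_i]})$. By~\eqref{eq:extrap}, only the coefficients of $\Phi$ of degree at least $i+1$ contribute to the second line, and these are $\OO(e^{[i+1]})$.
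\end{proof}

\begin{theorem}\label{th:order}
Let Assumptions~\ref{as:f} and~\ref{as:err} hold, and let $\rho=\min\{2m,p,1+\theta\}$. There are $C,\epsilon_1>0$, depending only on $m,p,\theta,\sigma,L,\epsilon_0$, with the following properties.
\begin{itemize}
\item[(a)] If $x_k\in\B(x^*,\epsilon_1)$ and $g_k\ne0$, then $B_i\succeq\frac\sigma2I$ throughout cycle $k$ of Algorithm~\ref{alg:lg}, and
\[
\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^\rho .
\]
\item[(b)] If $x_0\in\B(x^*,\epsilon_1)$, then the algorithm stops at $x^*$, or $x_k\to x^*$ with $Q$-order at least $\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Write $e_i=\|y_i-x^*\|$. We show by induction on $i=0,\ldots,m-1$ that
\begin{equation}\label{eq:ind}
\gamma_i-x_k\text{ is graded}\qquad\text{and}\qquad e_i=\OO(e^{[i+1]}).
\end{equation}
This holds for $i=0$ because $\gamma_0\equiv x_k$.

Suppose that~\eqref{eq:ind} holds for some $i\le m-1$. By Lemma~\ref{lem:est} and $\rho>1$, we have $B_i\succeq\frac\sigma2I$ for small $e$, so line~\ref{line:solve} can be carried out. With $r_i=B_id_i+v_i$,
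\begin{align*}
B_i(y_{i+1}-x^*)={}&\big(B_i-\nabla^2f(y_i)\big)(y_i-x^*)+\big(\nabla^2f(y_i)(y_i-x^*)-\nabla f(y_i)\big)\\
&+\big(\nabla f(y_i)-v_i\big)+r_i .
\end{align*}
We bound the four terms in turn. The first is $\OO(e^{\min\{i+1,\rho-1\}+[i+1]})$ by Lemma~\ref{lem:est}. This exponent equals $2i+2$ if $i+1\le\rho-1$ and is at least $\rho$ otherwise, so the term is $\OO(e^{[2i+2]})$. The second has norm at most $\frac L2e_i^2=\OO(e^{[2i+2]})$. The third is $\OO(e^{[\kappa_i]})$ by Lemma~\ref{lem:est}. For the fourth and small $e$,
\[
\|r_i\|\le(2Le)^\theta(e_i+e_{i+1})\le\OO(e^\rho)+\tfrac\sigma4e_{i+1}.
\]
The left-hand side has norm at least $\frac\sigma2e_{i+1}$. Since $\kappa_i\le2i+2$, it follows that
\begin{equation}\label{eq:step}
e_{i+1}=\OO(e^{[\kappa_i]}).
\end{equation}

As $\kappa_i\ge i+2$, this gives the second part of~\eqref{eq:ind} for $i+1$. It also gives $\|d_i\|\le e_i+e_{i+1}=\OO(e^{[i+1]})$. Line~\ref{line:bend} multiplies $d_i$ by a fixed polynomial of degree $i+1$, so $\gamma_{i+1}-x_k$ is graded. This completes the induction. For $i=m-1$, the estimate~\eqref{eq:step} reads $\|x_{k+1}-x^*\|=\OO(e^{[2m]})=\OO(e^\rho)$.

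(b) If $g_k=0$, then $\nabla f(x_k)=0$ by Assumption~\ref{as:err}, so $x_k=x^*$. Reduce $\epsilon_1$ so that $C\epsilon_1^{\rho-1}\le\frac12$. By~(a), every completed cycle then at least halves the distance to $x^*$, and the estimate in~(a) holds for all $k$.
\end{proof}

\begin{remark}
We add three comments on Algorithm~\ref{alg:lg}.
\begin{itemize}
\item[(a)] With exact derivatives and exact solves, $m=1$ gives Newton's method. For $m=2$ we have $t_1=\frac23$ and
\[
x_{k+1}=x_k-\tfrac12(3Q_1-Q_0)^{-1}(3Q_1+Q_0)Q_0^{-1}g_k,
\]
which is Jarratt's method. For $m=3$ the nodes are $0$ and $(6\mp\sqrt6)/10$, and the order is six when $p\ge6$.
\item[(b)] One factorization per cycle suffices near $x^*$. Lemma~\ref{lem:est} gives $B_i-Q_0=\OO(e^{\min\{1,\theta\}})$, so each update $d\gets d-Q_0^{-1}(B_id+v_i)$ reduces the residual by a factor of this size. Since $\|g_k\|\ge\frac23\sigma e$, the test in line~\ref{line:solve} is met after $\lceil\theta\rceil+1$ updates from $d=0$ when $e$ is small. The matrices $Q_1,\ldots,Q_{m-1}$ then enter only through products with vectors.
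\item[(c)] Convexity and symmetry serve only to bound $\|B_i^{-1}\|$ and to identify the zero of $\nabla f$. The same proof gives order $2m$ for a smooth system $F(x)=0$ at a root with nonsingular Jacobian, using one value of $F$ and $m$ Jacobians per cycle.
\end{itemize}
\end{remark}

\section{Limits on the order of methods with lazy gradients}\label{sec:limits}

We now restrict only the information that a method receives.

\begin{definition}\label{def:lazy}
An \emph{$m$-lazy method} starts at a given $x_0$ and proceeds in cycles $k=0,1,\ldots$. In cycle $k$ it receives the gradient and the Hessian at $x_k$. It then requests Hessians at points $z_{k,1},\ldots,z_{k,m_k-1}\in\R^n$, one after another, where $1\le m_k\le m$. Finally it chooses $x_{k+1}\in\R^n$. Every choice, including the decision to end a cycle, is a Borel function of all earlier answers and of an independent random seed.
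\end{definition}

A method that stops is regarded as repeating its output forever. Algorithm~\ref{alg:lg} is $m$-lazy. So is any method that evaluates a Hessian at each iterate and refreshes the gradient by an adaptive test, provided that a refresh occurs at least once in every $m$ iterations.

\subsection{Smooth problems with exact derivatives}

\begin{theorem}\label{th:barrier}
For every $n$ there is a probability distribution on the functions $f\in C^\infty(\R^n)$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$ that has the following property. Let $m\le n$, and put
\[
s=\lfloor n/m\rfloor,\qquad\delta=m\,2^{4-s}.
\]
For every $m$-lazy method with exact derivatives and every $x_0$, there is almost surely a finite $A$ such that
\begin{equation}\label{eq:barrier}
\ln\frac1{\|x_k-x^*\|}\le A\,(1+\delta)^k\prod_{j=0}^{k-1}(2m_j)\qquad\text{for all }k\ge0.
\end{equation}
This remains true if the method also receives the value of $f$ at every query point.
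\end{theorem}

In particular, the order is at most $2m(1+\delta)$. By the arithmetic--geometric mean inequality, the product in~\eqref{eq:barrier} is at most $(2\bar m)^k$, where $\bar m$ is the average of $m_0,\ldots,m_{k-1}$. Up to the factor $1+\delta$, an irregular refresh schedule is therefore no better than a periodic one with the same average length.

The proof uses three classical devices: perturbations that preserve all observed data~\cite{BWW73,Woz74}, a direction orthogonal to earlier queries~\cite{NY83}, and the conditioning of Gaussian measures on adaptive information~\cite{TWW88}.

We first describe the distribution. Fix $\chi\in C^\infty(\R^n)$ with $0\le\chi\le1$, $\chi=1$ on $\B(0,\frac12)$, and $\chi(x)=0$ for $\|x\|\ge1$. For integers $j\ge1$ and multi-indices $\nu\in\{0,1,\ldots\}^n$, let $\xi_{j,\nu}$ be independent standard normal variables. Define
\begin{equation}\label{eq:random}
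Z(x)=\sum_{j,\nu}2^{-j-|\nu|}\,\xi_{j,\nu}\,\chi(x)^jx^\nu,\qquad f(x)=\tfrac12\|x\|^2+\tau Z(x).
\end{equation}
The derivatives of order $r$ of $\chi^jx^\nu$ are bounded by $C_r(j+|\nu|)^r$. Taking expectations shows that, almost surely, the series and all its derivatives converge absolutely and uniformly. Choose $\tau>0$ so small that the event
\[
\mathcal A=\big\{\tau\|\nabla Z(x)\|\le\tfrac12\text{ and }\tau\|\nabla^2Z(x)\|\le\tfrac12\text{ for all }x\big\}
\]
has positive probability. On $\mathcal A$ we have $\frac12I\preceq\nabla^2f\preceq\frac32I$ and $\|x^*\|=\tau\|\nabla Z(x^*)\|\le\frac12$. The distribution in Theorem~\ref{th:barrier} is the law of $f$ conditioned on $\mathcal A$. We run the method on the unconditioned $f$, extending its rules arbitrarily if needed, and prove~\eqref{eq:barrier} almost surely on $\mathcal A$.

Next we define the perturbations. Let $U$ be the open unit ball, and put
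\[
Y_0=U\cap\{x_0\},\qquad Y_j=U\cap\{z_{j-1,1},\ldots,z_{j-1,m_{j-1}-1},x_j\}\quad(j\ge1),
\]
with $Y_j=\emptyset$ for $j<0$. Each $Y_j$ has at most $m$ elements. Since $sm\le n$, there is an affine function $a_j$ with
\[
\|\nabla a_j\|=1,\qquad|a_j(0)|\le1,\qquad a_j=0\ \text{ on }\ Y_{j-s+1}\cup\cdots\cup Y_j .
\]
We choose $a_j$ as a Borel function of these points. For $k\ge0$, define
\begin{gather*}
\ell_k(x)=\chi(x)\,a_k(x)\prod_{j\le k+1-s}\ \prod_{y\in Y_j}\|x-y\|^2,\qquad
q_k(t)=\int_0^tu\prod_{i=1}^{m_k-1}\big(u-\ell_k(z_{k,i})\big)^2\,du,\\
W_k=q_k\circ\ell_k,\qquad P_k=a_{k+1}W_k .
\end{gather*}
Also put $W_{-1}=\chi$ and $P_{-1}=a_0W_{-1}$. The function $P_k$ is determined by the seed and the answers received in cycles $0,\ldots,k$, because these determine $x_{k+1}$.

\begin{lemma}\label{lem:invisible}
There are constants $c\in(0,1]$ and $C\ge1$, depending only on $m,n,\tau$, such that the following statements hold.
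\begin{itemize}
\item[(a)] For $k\ge0$, both $P_k$ and $\nabla^2P_k$ vanish at every point queried in cycles $0,\ldots,k$, and $\nabla P_k$ vanishes at $x_0,\ldots,x_k$.
\item[(b)] For $k\ge0$, we have $W_k\ge c\,|\ell_k|^{2m_k}$ on $\R^n$.
\item[(c)] For $k\ge-1$, the function $P_k$ is a linear combination of the functions $\tau2^{-j-|\nu|}\chi^jx^\nu$ with $j\ge1$ and $j+|\nu|\le C(k+2)$, with a coefficient vector $h_k$ satisfying $0<\|h_k\|\le C^{k+2}$. Moreover, $\|\nabla W_k\|\le C^{k+2}$ on $\B(0,\frac12)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Note that $q_k(t)=\OO(t^2)$ as $t\to0$. Outside $U$, the function $\chi$ vanishes with all its derivatives, and hence so does $P_k$. A query point $y\in U$ falls into one of three cases.

If $y\in Y_j$ with $j\le k+1-s$, then $\ell_k(x)=\OO(\|x-y\|^2)$, so $P_k(x)=\OO(\|x-y\|^4)$. If $y\in Y_j$ with $k+2-s\le j\le k$, then $a_k(y)=a_{k+1}(y)=0$, so $P_k(x)=\OO(\|x-y\|^3)$. These two cases cover all of $x_0,\ldots,x_k$ that lie in $U$.

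In the remaining case $y=z_{k,i}\in Y_{k+1}$. Then $a_{k+1}(y)=0$ and $\nabla W_k(y)=q_k'(\ell_k(y))\nabla\ell_k(y)=0$. Since $a_{k+1}$ is affine,
\[
\nabla^2P_k=\nabla a_{k+1}\nabla W_k^\top+\nabla W_k\nabla a_{k+1}^\top+a_{k+1}\nabla^2W_k .
\]
Thus $P_k(y)=0$ and $\nabla^2P_k(y)=0$.

(b) For $t\ne0$, a change of variables gives $q_k(t)=t^{2m_k}\int_0^1u\,\pi(u)^2\,du$ with a monic polynomial $\pi$ of degree $m_k-1$. The integral is at least the squared distance in $L^2([0,1],u\,du)$ from $u^{m_k-1}$ to the polynomials of lower degree. This distance is positive and depends only on $m_k\le m$.

(c) Expand $W_k$ and $P_k$ formally as polynomials in the $n+1$ variables $(\chi,x)$. They are nonzero and divisible by $\chi$. The polynomial $\ell_k$ is a product of at most $2+m(k+1)$ factors, each of degree at most two and with coefficients bounded by an absolute constant. The sum of the absolute values of the coefficients is submultiplicative. Hence this sum for $\ell_k$ grows at most exponentially in $k$, and so do the numbers $|\ell_k(z_{k,i})|$. Since $\deg q_k\le2m$, the polynomials $W_k$ and $P_k$ have degree $\OO(k+2)$ and coefficient sums at most $\exp(\OO(k+2))$. Rescaling the coefficients by $2^{j+|\nu|}/\tau$ preserves a bound of this form. The bound on $\nabla W_k$ follows because $\chi=1$ and $\nabla\chi=0$ on $\B(0,\frac12)$.
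\end{proof}

\begin{lemma}\label{lem:anti}
For every $k\ge-1$ and $\eta>0$, the function $\widehat P=P_k/\|h_k\|$ satisfies
\[
\PP\big(\mathcal A\text{ holds and }|\widehat P(x^*)|<\eta\|\nabla\widehat P(x^*)\|^2\big)\le4\eta .
\]
\end{lemma}

\begin{proof}
Condition on the seed and on all $\xi_{j,\nu}$ with $j+|\nu|>C(k+2)$. The remaining coefficients form a finite-dimensional standard Gaussian vector $\xi$. Up to known constants, the answers in cycles $0,\ldots,k$ are finitely many inner products $\langle\xi,\varphi_1\rangle,\langle\xi,\varphi_2\rangle,\ldots$, where each $\varphi_i$ is a Borel function of the preceding answers. We pad the list with zero vectors so that its length is fixed. Conditionally on these answers, the projection of $\xi$ onto the span of the $\varphi_i$ is fixed, and its projection onto the orthogonal complement is standard Gaussian on that complement. This follows by induction on the number of observations, since orthogonal components of a standard Gaussian vector are independent.

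The vector $h_k$ is determined by the answers, and it is orthogonal to every $\varphi_i$ by Lemma~\ref{lem:invisible}(a). For $k=-1$ there are no observations. Condition on the answers and also on the component of $\xi$ orthogonal to $h_k$. Then
\[
f=f_\zeta:=\widetilde f+\zeta\widehat P,
\]
where $\widetilde f$ and $\widehat P$ are fixed and $\zeta$ is standard normal.

Suppose that the event in the lemma occurs for two values $\zeta\ne\zeta'$. Let $x$ and $x'$ be the minimizers of $f_\zeta$ and $f_{\zeta'}$, and put
\[
D=|\zeta-\zeta'|,\qquad\Gamma=\max\{\|\nabla\widehat P(x)\|,\|\nabla\widehat P(x')\|\}>0 .
\]
Both functions are $\frac12$-strongly convex, so
\[
\tfrac12\|x-x'\|^2\le f_\zeta(x')-f_\zeta(x)+f_{\zeta'}(x)-f_{\zeta'}(x')
=(\zeta-\zeta')\big(\widehat P(x')-\widehat P(x)\big)\le2D\eta\Gamma^2 .
\]
We also have $\nabla f_\zeta(x')=(\zeta-\zeta')\nabla\widehat P(x')$ and $\nabla f_{\zeta'}(x)=(\zeta'-\zeta)\nabla\widehat P(x)$. Both gradients are $\frac32$-Lipschitz continuous, so $D\Gamma\le\frac32\|x-x'\|$. The two inequalities give $D\le9\eta$. The event therefore confines $\zeta$ to an interval of length $9\eta$, whose probability is at most $9\eta/\sqrt{2\pi}\le4\eta$.
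\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:barrier}]
Apply Lemma~\ref{lem:anti} with $2^{-k-2}\eta$ in place of $\eta$, and sum over $k\ge-1$. By Lemma~\ref{lem:invisible}(c), on $\mathcal A$ and outside an event of probability at most $4\eta$,
\begin{equation}\label{eq:nondeg}
|P_k(x^*)|\ge\eta\,(2C)^{-k-2}\,\|\nabla P_k(x^*)\|^2\qquad\text{for all }k\ge-1 .
\end{equation}
Hence, almost surely on $\mathcal A$, the inequalities~\eqref{eq:nondeg} hold for some $\eta\in(0,1]$. Fix such an outcome. All functions below are evaluated at $x^*$.

We claim that
\begin{equation}\label{eq:aW}
|a_{k+1}|\ge\tfrac\eta4(2C)^{-k-2}\,W_k\qquad(k\ge-1).
\end{equation}
We may assume that $W_k>0$. If $|a_{k+1}|\,\|\nabla W_k\|\ge W_k/2$, the claim follows from $\|\nabla W_k\|\le C^{k+2}$. Otherwise $\nabla P_k=W_k\nabla a_{k+1}+a_{k+1}\nabla W_k$ has norm at least $W_k/2$, and the claim follows on dividing~\eqref{eq:nondeg} by $W_k$.

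Put $\alpha_j=\min\{\frac12,|a_j(x^*)|\}$. The function $a_j$ is $1$-Lipschitz continuous and vanishes on $Y_j$, so $\|y-x^*\|\ge\alpha_j$ for all $y\in Y_j$. Points outside $U$ are at distance at least $\frac12$ from $x^*$. Since $\chi(x^*)=1$ and $|Y_j|\le m$, we obtain
\begin{equation}\label{eq:alpha}
\|x_k-x^*\|\ge\alpha_k\qquad\text{and}\qquad|\ell_k(x^*)|\ge\alpha_k\prod_{0\le j\le k+1-s}\alpha_j^{2m}.
\end{equation}
Because $W_{-1}(x^*)=1$, inequality~\eqref{eq:aW} gives $\alpha_0>0$. Now combine~\eqref{eq:aW}, Lemma~\ref{lem:invisible}(b) and~\eqref{eq:alpha}, recalling that $s\ge1$. By induction all the numbers $E_k=\ln(1/\alpha_k)$ are finite, and for some finite $K$,
\begin{equation}\label{eq:rec}
E_{k+1}\le2m_k\Big(E_k+2m\sum_{0\le j\le k+1-s}E_j\Big)+K(k+1)\qquad(k\ge0).
\end{equation}

Let $\Pi_k=(1+\delta)^k\prod_{j<k}(2m_j)$ and $A=\max\{E_0,K/\delta\}$. Since $\Pi_{j+1}\ge2\Pi_j$, we have $\Pi_k\ge k+1$ and
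\[
2m\sum_{0\le j\le k+1-s}\Pi_j\le2m\cdot2^{2-s}\,\Pi_k=\tfrac\delta2\,\Pi_k .
\]
If $E_j\le A\Pi_j$ for all $j\le k$, then~\eqref{eq:rec} yields
\[
E_{k+1}\le2m_k(1+\tfrac\delta2)A\Pi_k+\delta A\Pi_k\le2m_k(1+\delta)A\Pi_k=A\Pi_{k+1}.
\]
Thus $E_k\le A\Pi_k$ for all $k$, and~\eqref{eq:barrier} follows from~\eqref{eq:alpha}. Lemma~\ref{lem:invisible}(a) includes the values of $P_k$, so the proof also covers methods that receive function values.
\end{proof}

\begin{remark}
Some dependence on the dimension is necessary in Theorem~\ref{th:barrier}. For $n=m=1$, Hermite interpolation at earlier iterates gives orders arbitrarily close to three~\cite{Tra64,BWW73}. The theorem shows that, for fixed $m$, the possible gain from memory decays exponentially in $n$. Algorithm~\ref{alg:lg} retains nothing but the iterate from one cycle to the next.
\end{remark}

\subsection{Finite smoothness and inexact gradients}

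The other two terms in~\eqref{eq:rho} are limits in every dimension. In this subsection the method receives no function values, as in Definition~\ref{def:lazy}.

\begin{theorem}\label{th:rough}
Let $n,m\ge1$ and $\epsilon\in(0,1]$, and consider an $m$-lazy method started at $x_0=0$. In each of the two settings below there are a problem with $\|x^*\|\le2\epsilon$ and a constant $A$ such that, with probability at least $\frac12$,
\[
\ln\frac1{\|x_k-x^*\|}\le A\lambda^k\qquad\text{for all }k\ge0 .
\]
\begin{itemize}
\item[(a)] Here $\lambda=p\ge2$ is an integer and the derivatives are exact. The objective satisfies Assumption~\ref{as:f} with $\sigma=\frac12$, $\epsilon_0=1$, and $L$ depending only on $p$.
\item[(b)] Here $\lambda=1+\theta>1$ and the objective is $\frac12\|x-x^*\|^2$. The Hessians are exact and the gradients satisfy Assumption~\ref{as:err}.
\end{itemize}
\end{theorem}

\begin{proof}
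We build one random function for both parts. Put $\eta_k=2^{-k}/(40m)$, and define
\[
r_0=\eta_0\epsilon,\qquad\omega_k=\eta_kr_k,\qquad\Delta_k=\eta_k\omega_k^\lambda,\qquad r_{k+1}=\eta_k\Delta_k .
\]
Then $\ln(1/r_{k+1})=\lambda\ln(1/r_k)+\OO(k+1)$, so $\ln(1/r_k)=\OO(\lambda^k)$. Moreover,
\begin{equation}\label{eq:tail}
\sum_{j\ge k}\Delta_j\le2\Delta_k\le\tfrac12(r_k/4)^\lambda\le r_k/8 .
\end{equation}
Draw, independently and uniformly, $c_0\in[-\epsilon,\epsilon]$, $\zeta_k\in[-\Delta_k,\Delta_k]$ and $R_k\in[\frac34r_k,r_k]$ for $k\ge0$. Put $c_{k+1}=c_k+\zeta_k$ and $c_\infty=\lim_kc_k$. The intervals $J_k=[c_k-r_k,c_k+r_k]$ are nested, and $|c_\infty-c_k|\le r_k/8$.

Fix $\psi\in C^\infty(\R)$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $0\le\psi'\le2$. Write $x^{(1)}$ for the first coordinate of $x$, and define
\[
\beta_k(t)=\psi\Big(\frac{R_k-|t-c_k|}{\omega_k}\Big),\qquad
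\phi=c_0+\sum_{k\ge0}\zeta_k\beta_k,\qquad
f(x)=\tfrac12\|x\|^2-\int_0^{x^{(1)}}\phi(t)\,dt .
\]
The function $\beta_k$ is smooth, equals $1$ for $|t-c_k|\le r_k/2$, and vanishes outside $J_k$. Its derivative vanishes outside the set $S_k=\{t:R_k-\omega_k<|t-c_k|<R_k\}$. For integers $1\le i\le\lambda$, the $i$th derivative of $\zeta_k\beta_k$ is bounded by $\eta_k\sup|\psi^{(i)}|$. Thus $\phi$ is continuously differentiable with $|\phi'|\le4\eta_0\le\frac12$, and for $\lambda=p$ the function $f$ has the smoothness stated in~(a). Since $\beta_k(c_\infty)=1$ for all $k$, we have $\phi(c_\infty)=c_\infty$. Hence $x^*=(c_\infty,0,\ldots,0)$ and $\|x^*\|\le2\epsilon$.

Let $f_k$ be defined like $f$, but with only the terms $\zeta_j\beta_j$ for $j<k$, and put $f_\infty=f$. Run the method with exact derivatives on $f_k$. Let $\mathcal B_k$ be the event that, in this run, some query of cycle $k$ has its first coordinate in $\bigcup_{j\ge k}S_j$, or $x_{k+1}^{(1)}\in J_{k+1}$. The run is independent of the variables $\zeta_j$ and $R_j$ with $j\ge k$. A given number lies in $S_j$ with probability at most $4\omega_j/r_j=4\eta_j$ over the choice of $R_j$. It lies in $J_{k+1}$ with probability at most $r_{k+1}/\Delta_k=\eta_k$ over the choice of $\zeta_k$. Therefore $\PP(\mathcal B_k)\le(8m+1)\eta_k$, and
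\[
\PP(0\in J_0)+\sum_{k\ge0}\PP(\mathcal B_k)\le(16m+3)\eta_0<\tfrac12 .
\]

Suppose that none of these events occurs. We show by induction on $k$ that the runs on all $f_l$ with $k\le l\le\infty$ agree up to the choice of $x_k$, and that $x_k^{(1)}\notin J_k$. This is clear for $k=0$. For $l\ge k$, the gradient of $f_l-f_k$ vanishes when $x^{(1)}\notin J_k$, and its Hessian vanishes when $x^{(1)}\notin\bigcup_{j\ge k}S_j$. Since $\mathcal B_k$ does not occur, all these runs receive the same answers in cycle $k$. They therefore choose the same $x_{k+1}$, and $x_{k+1}^{(1)}\notin J_{k+1}$. This completes the induction.

Consequently, with probability at least $\frac12$, the run on $f$ satisfies $\|x_k-x^*\|\ge r_k/2$ for all $k$. By Fubini's theorem, some fixed realization of $f$ has this property with probability at least $\frac12$ over the seed. This proves~(a).

For~(b), take the objective $\frac12\|x-x^*\|^2$. Answer a gradient request at $x$ with $g=\nabla f(x)$, and every Hessian request with $I$. The resulting run is that of an $m$-lazy method on $f$ that replaces each Hessian it receives by $I$, so the bound just proved applies. It remains to check Assumption~\ref{as:err}.

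With $t=x^{(1)}$, the gradient error has norm $|\phi(t)-c_\infty|$, which is zero if $t=c_\infty$. Otherwise, let $j$ be the first index with $|t-c_j|>r_j/2$. Then $\beta_i(t)=1$ for all $i<j$, so both $|\phi(t)-c_j|$ and $|\phi(t)-c_\infty|$ are at most $\sum_{i\ge j}\Delta_i$. By~\eqref{eq:tail}, we have $\|g\|\ge|t-\phi(t)|\ge r_j/4$, and
\[
|\phi(t)-c_\infty|\le\tfrac12(r_j/4)^{1+\theta}\le\min\{\tfrac12,\|g\|^\theta\}\,\|g\| .\qedhere
\]
\end{proof}

Fix $m$, $p$ and $\theta$. Call an order $\lambda>1$ \emph{attainable} if, for every $n$, some $m$-lazy method satisfies
\[
\limsup_{k\to\infty}\Big(\max\Big\{0,\ \ln\frac1{\|x_k-x^*\|}\Big\}\Big)^{1/k}\ge\lambda\qquad\text{almost surely}
\]
whenever Assumptions~\ref{as:f} and~\ref{as:err} hold and $\|x_0-x^*\|$ is below a positive threshold. The threshold may depend on $n$, $m$ and the constants in the assumptions. This requirement is weaker than $Q$-order $\lambda$.

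\begin{corollary}\label{cor:main}
The largest attainable order is $\min\{2m,p,1+\theta\}$, and Algorithm~\ref{alg:lg} attains it as a $Q$-order.
\end{corollary}

\begin{proof}
Theorem~\ref{th:order} shows that this order is attained. Let $\lambda$ be any attainable order. Theorem~\ref{th:rough}, with $\epsilon$ sufficiently small, gives $\lambda\le p$ and $\lambda\le1+\theta$.

Now fix $n\ge m$ and apply Theorem~\ref{th:barrier} to each of the countably many starting points in $\mathbb Q^n$. By Fubini's theorem there is a smooth, strongly convex $f$ for which~\eqref{eq:barrier} holds almost surely from every such point. These points come arbitrarily close to $x^*$, so $\lambda\le2m(1+m2^{4-\lfloor n/m\rfloor})$. Letting $n\to\infty$ gives $\lambda\le2m$.
\end{proof}

\section{Conclusions}\label{sec:con}

With $m$ Hessians per gradient, the optimal dimension-independent local order is $\min\{2m,p,1+\theta\}$. It is attained by a deterministic OFF method that refreshes the gradient periodically and has no memory across cycles. These results count evaluations. Whether $m>1$ saves computing time depends on the relative cost of gradients and Hessians.

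Two questions remain open. First, the exact optimal order in a fixed dimension is not determined, since Theorem~\ref{th:barrier} contains the factor $1+\delta$ and requires $n\ge m$. Second, our model follows~\cite{Zhu25} in evaluating one of the Hessians at the gradient point. If all $m$ Hessians may be placed freely, the method is $(m+1)$-lazy, so for smooth problems with exact derivatives our results place the optimal dimension-independent order between $2m$ and $2m+2$. This freedom helps for $m=1$, where the King--Werner method has order $1+\sqrt2$~\cite{Wer79}. We do not know whether it helps for $m\ge2$.

\appendix
\section{Methods using one gradient per cycle}\label{app:table}

Table~\ref{tab:methods} compares methods that evaluate one gradient per cycle. Root-finding methods are read as methods for $\nabla f(x)=0$, and each is credited with the smoothness it needs.

\begin{table}[h]
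\centering\small
\caption{Local orders with one gradient evaluation per cycle.}\label{tab:methods}
\begin{tabular}{lllll}
\toprule
Method & Dimension & Hessians per cycle & Derivatives & Order\\
\midrule
Newton & any & $1$ & exact & $2$\\
Zhu~\cite{Zhu25} & any & $1$ & accuracy $\theta\le1$ & $1+\theta$\\
King--Werner~\cite{Wer79} & any & $1$, not at $x_k$ & exact & $1+\sqrt2$\\
Jarratt~\cite{Jar66,ACQ94} & any & $2$ & exact & $4$\\
Brent~\cite{Bre75} & $1$ & $m$ & exact & $2m$\\
Algorithm~\ref{alg:lg} & any & $m$ & accuracy $\theta>0$ & $\min\{2m,1+\theta\}$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
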